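# Worst-Case Size and a Power Ceiling for the Modified Egger Intercept Test with Dominant Instruments in Two-Sample Summary-Data Mendelian Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified Egger intercept (MEI) test of Ma et al. (2026) checks for horizontal pleiotropy while correcting for measurement error and winner's curse. Its normal calibration was proved under the assumption that no instrument dominates the others. We determine how far this assumption can be relaxed, for a nonrandom allele coding and SNP–exposure effects that are not asymptotically constant.

Suppose that the average instrument strength diverges, faster than the squared selection threshold, and that all SNPs have the same overdispersion. With normal pleiotropy, the largest asymptotic size at a critical value $z\ge1.95$, over all configurations of instruments, is exactly $2\{1-\Phi(c)\}$, where $c^2=(z^2+z\sqrt{z^2-1})/2$. The nominal 5% test therefore has worst-case size 5.87%, and the smallest critical value that restores the level is 2.027. With symmetric pleiotropy, the worst-case size is asymptotic to $2z^{-3}/(3\sqrt3)$ as $z\to\infty$. With skewed pleiotropy it is one.

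We also bound the size for normal pleiotropy with unequal overdispersion, and show that the exact bound fails at bounded instrument strength. Finally, when the average strength is bounded away from zero, dominant instruments impose an explicit ceiling on the statistic under directional pleiotropy. In one example, a single SNP with a quarter of the total strength lowers the limiting power from one to zero.

## 1 Introduction

Mendelian randomization (MR) uses single nucleotide polymorphisms (SNPs) as instrumental variables for an exposure. In the two-sample design, it needs only the summary statistics of two genome-wide association studies. The usual inverse-variance weighted (IVW) estimator is biased by measurement error and by winner's curse. The debiased IVW estimator (Ye et al., 2021) removes the first bias, and the rerandomized IVW (RIVW) estimator (Ma et al., 2023) removes both. Neither protects against pleiotropy that is directional or correlated with instrument strength.

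The Egger intercept test (Bowden et al., 2015) is the standard check for such pleiotropy. It inherits both biases, and it depends on how alleles are coded (Lin et al., 2022; Hartwig et al., 2026). Ma et al. (2026) built the modified Egger intercept (MEI) test on the RIVW estimator. They proved that its statistic is asymptotically standard normal, provided that no SNP dominates the variation in the SNP–exposure effects. Conditions of this kind also underlie the normal limits of Ye et al. (2021), Liu et al. (2026) and Su et al. (2026). They are doubtful for molecular exposures, where a few loci can carry much of the genetic signal.

Related questions have been studied outside MR. Without measurement error, the MEI statistic is the heteroskedasticity-robust score statistic of Davidson and MacKinnon (1985), and a dominant SNP is a leverage point. Leverage points bias sandwich variances and distort the resulting tests (Chesher and Jewitt, 1987; Chesher and Austin, 1991). Preinerstorfer and Pötscher (2016) and Pötscher and Preinerstorfer (2025) study size and power for a given design under arbitrary heteroskedasticity.

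Bounds that are uniform in the weights are known for self-normalized sums of independent variables. Efron (1969) treated symmetric summands. Bakirov and Székely (2006) proved that Student's test keeps two-sided levels up to 0.083 for normal summands with unequal variances. Chen et al. (2026) study studentized statistics with a few dominant units, for covariates whose leverage vanishes. These bounds do not cover the MEI statistic. Its summands are residuals from a slope that the dominant SNPs largely determine, and we know of no earlier sharp bound over all designs in this setting.

In this article, we first find the worst-case size of the MEI test when the no-dominance condition is deleted, the average instrument strength diverges and the overdispersion is common to all SNPs. For normal pleiotropy the answer has a closed form, and a single dominant SNP attains it. For symmetric pleiotropy we obtain the exact polynomial tail, and for skewed pleiotropy the size is one. We then show by examples that the conditions on strength and overdispersion are needed. Finally, we identify an index of the exposure effects that controls both the normal limit and a ceiling on power.

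## 2 Notation and assumptions

SNP $j$ has a nonrandom effect $\gamma_j$ on the exposure and an effect $\Gamma_j=\beta\gamma_j+\alpha_j$ on the outcome. Here $\beta$ is a fixed causal effect and $\alpha_j$ is a random pleiotropic effect. The allele coding is nonrandom. This covers the empirical all-positive coding whenever all estimated signs are correct with probability tending to one.

As in Ma et al. (2023), the selected set is
$$\mathcal S_\lambda=\{j:|\hat\gamma_j/\sigma_{X_j}+Z_j|>\lambda\},$$
where the $Z_j\sim N(0,\eta^2)$ are independent pseudo effects and $\eta>0$ is fixed. All probabilities are conditional on $\mathcal S_\lambda$. We index the selected SNPs by $j=1,\dots,p$, and call a sequence of models and selected sets with $p\to\infty$ a *design*. Put $w_j=\sigma_{Y_j}^{-2}$ and
$$
\theta=\sum_jw_j\gamma_j^2,\qquad g_j=\frac{\sqrt{w_j}\,\gamma_j}{\sqrt\theta},\qquad d_j=\frac{\sqrt{w_j}}{(\sum_kw_k)^{1/2}},\qquad r=\sum_jd_jg_j .
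$$
Thus $g_j^2$ is the share of SNP $j$ in the total strength, and $r$ is the cosine between the two columns of the weighted Egger regression. The average instrument strength is $\kappa_\lambda=p^{-1}\sum_j\gamma_j^2/\sigma_{X_j}^2$.

**Assumption 1.** The errors $\hat\gamma_j-\gamma_j$ and $\hat\Gamma_j-\Gamma_j$ are mutually independent, normal and centered, with known variances $\sigma_{X_j}^2$ and $\sigma_{Y_j}^2$. For some scale $\nu$, all ratios $\sigma_{X_j}/\nu$ and $\sigma_{Y_j}/\nu$ are bounded and bounded away from zero.

**Assumption 2.** The $\alpha_j$ are independent of each other, of the errors and of the $Z_j$. They have a common mean $\mu_\alpha$, and $E|\alpha_j|^3\le C\nu^3$.

**Assumption 3.** $\liminf\kappa_\lambda>0$ and $\limsup r^2<1$.

**Assumption 4.** $\kappa_\lambda/(1+\lambda^2)\to\infty$.

The null hypothesis is $H_0:\mu_\alpha=0$. Assumptions 1 and 2 contain the sampling model of Ma et al. (2026), with the third moment scaled as in their proof. The condition on $r$ says that the $\gamma_j$ are not asymptotically constant. Assumption 4 is the strength condition of Ma et al. (2023), with a fixed $\lambda$ allowed. It is stronger than the condition $\kappa_\lambda\sqrt p\to\infty$ of Ma et al. (2026), but it concerns only the average, so most selected SNPs may be weak or null.

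Define the *overdispersion* of SNP $j$ by
$$
\phi_j=1+\{\operatorname{Var}(\alpha_j)+\beta^2\sigma_{X_j}^2\}/\sigma_{Y_j}^2 .
$$
The $\phi_j$ are equal when $\sigma_{X_j}/\sigma_{Y_j}$ is constant and $\operatorname{Var}(\alpha_j)\propto\sigma_{Y_j}^2$. This is the multiplicative model of MR-Egger, and it includes the case of no pleiotropy.

## 3 Review of the MEI test

The variable $\hat\gamma_{j,\rm ini}=\hat\gamma_j-\sigma_{X_j}Z_j/\eta^2$ is independent of the selection event. Its Rao–Blackwellized version and the accompanying variance estimator can be written as
$$
\hat\gamma_{j,\rm RB}=E(\hat\gamma_{j,\rm ini}\mid\hat\gamma_j,\,j\in\mathcal S_\lambda),\qquad
\hat\sigma_j^2=\sigma_{X_j}^2(1+\eta^{-2})-\operatorname{Var}(\hat\gamma_{j,\rm ini}\mid\hat\gamma_j,\,j\in\mathcal S_\lambda).
$$
Let $\hat\theta=\sum_jw_j(\hat\gamma_{j,\rm RB}^2-\hat\sigma_j^2)$ and $\hat T=\sum_jw_j\hat\gamma_{j,\rm RB}$. The RIVW estimator is $\hat\beta_{\rm R}=\sum_jw_j\hat\gamma_{j,\rm RB}\hat\Gamma_j/\hat\theta$, and the MEI statistic is
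$$
Z_{\rm ME}=\frac{\hat\theta\sum_jw_j(\hat\Gamma_j-\hat\beta_{\rm R}\hat\gamma_{j,\rm RB})+\sum_jw_j^2\hat\sigma_j^2\hat\Gamma_j}{(\sum_jw_j^2\hat u_j^2)^{1/2}},
$$
where
$$
\hat u_j=\hat\theta(\hat\Gamma_j-\hat\beta_{\rm R}\hat\gamma_{j,\rm RB})-\hat T\{\hat\gamma_{j,\rm RB}\hat\Gamma_j-\hat\beta_{\rm R}(\hat\gamma_{j,\rm RB}^2-\hat\sigma_j^2)\}.
$$
Theorem 1 of Ma et al. (2026) gives $Z_{\rm ME}\xrightarrow{d}N(0,1)$ under $H_0$. It uses their Assumption 4, namely
$$
\max_j(\gamma_j-\bar\gamma)^2\Big/\sum_j(\gamma_j-\bar\gamma)^2\to0, \tag{1}
$$
where $\bar\gamma$ is the mean selected effect. Condition (1) implies $\max_j|g_j|\to0$. We never assume it.

## 4 Methods

### 4.1 The worst-case size

To motivate the results, consider the following design $\mathcal D(k,\delta)$, where $0<\delta<1$.

1. The threshold $\lambda$ is fixed, and all standard errors equal $\nu$.
2. We have $\gamma_j=\nu\log p$ for $j>k$. The first $k$ effects are equal and positive, with total share $\sum_{j\le k}g_j^2=1-\delta$.
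3. We have $\alpha_j=\tau\nu A_j$, where the $A_j$ are i.i.d. with mean zero, variance one and a finite third moment.

With probability tending to one, every SNP is selected and every $\hat\gamma_j$ is positive. For $k=1$ and normal pleiotropy, Appendix B shows that
$$
Z_{\rm ME}\xrightarrow{d}\frac{N}{(1-\delta+\delta^2N^2)^{1/2}},\qquad N\sim N(0,1). \tag{2}
$$
If $\delta<1/z$, the limit exceeds $z$ in absolute value exactly when $N^2>z^2(1-\delta)/(1-z^2\delta^2)$. For $z>1$, define $c=c(z)>0$ by
$$
c^2=\tfrac12\big(z^2+z\sqrt{z^2-1}\big).
$$
Then $z^2-c^2=z^2/(4c^2)$, and so
$$
z^2(1-\delta)-c^2(1-z^2\delta^2)=c^2z^2\{\delta-1/(2c^2)\}^2. \tag{3}
$$
The rejection threshold for $N^2$ is therefore smallest at $\delta=1/(2c^2)$, where it equals $c^2$. Our first theorem shows that, with equal overdispersion, no other configuration of instruments is worse. Write $\bar\Phi=1-\Phi$.

**Theorem 1.** *Let $z\ge1.95$ and $\omega\ge1$. Consider designs that satisfy Assumptions 1–4 and $H_0$, with normal (possibly degenerate) $\alpha_j$ and $\max_j\phi_j/\min_j\phi_j\le\omega$.*

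*(i) Every such design satisfies*
$$\limsup P(|Z_{\rm ME}|>z)\le2\bar\Phi(c/\sqrt\omega).$$

*(ii) One such design, with no pleiotropy and a single dominant SNP, satisfies*
$$\lim P(|Z_{\rm ME}|>z)=2\bar\Phi\Big(c\Big/\sqrt{1+(\omega-1)/(2c^2)}\Big).$$

*In particular, for $\omega=1$ the worst-case asymptotic size is exactly $2\bar\Phi(c)$.*

The proof is in Appendices C and D. Take $\omega=1$, a nominal level $\alpha_0\le0.05$, and $q=\Phi^{-1}(1-\alpha_0/2)$. Inverting $c(z)$ shows that the smallest critical value that is valid for all these designs is
$$
z^*=\frac{2q^2}{\sqrt{4q^2-1}} . \tag{4}
$$
For general $\omega$, the same formula with $\sqrt\omega\,q$ in place of $q$ gives a valid critical value. Since $z^2-c^2\to1/4$, the worst-case size for $\omega=1$ is asymptotic to $e^{1/8}$ times the nominal level as that level tends to zero. Part (ii) shows that the size can approach one as $\omega$ grows, even when every instrument is valid.

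Ma et al. (2026) do not require normal pleiotropy. Without it, dominant instruments cost much more.

**Theorem 2.** *Consider designs that satisfy Assumptions 1–4 and $H_0$, with equal $\phi_j$.*

*(i) Over all such designs with symmetric $\alpha_j$,*
$$\sup\,\limsup_{p\to\infty}P(|Z_{\rm ME}|>z)=\Big\{\frac2{3\sqrt3}+o(1)\Big\}z^{-3}\qquad(z\to\infty).$$

*(ii) Without symmetry, the supremum equals one for every $z>0$.*

*Both lower bounds hold with i.i.d. $\alpha_j$ and equal standard errors.*

The proof is in Appendix E. Part (ii) adapts the familiar construction of Bahadur and Savage (1956). The next result shows that Theorem 1 also needs its strength condition.

**Proposition 1.** *For every fixed $\lambda$, there is a design that satisfies Assumptions 1–3, with no pleiotropy, equal $\phi_j$ and bounded $\kappa_\lambda$, for which*
$$Z_{\rm ME}\xrightarrow{d}2N/(3+N'^2)^{1/2},$$
*where $N$ and $N'$ are independent standard normal variables. The ratio of its limiting rejection probability to $2\bar\Phi\{c(z)\}$ is unbounded as $z\to\infty$.*

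### 4.2 Allele coding and the power ceiling

Whether a dominant SNP matters depends on the coding, through the index
$$
L=\frac{r^2}{1-r^2}\Big(\sum_jg_j^4\Big)^{1/2}.
$$

**Theorem 3.** *Suppose that Assumptions 1–3 hold.*

*(i) Under $H_0$, if $L\to0$ then $Z_{\rm ME}\xrightarrow{d}N(0,1)$. The converse holds under Assumption 4 with normal $\alpha_j$ and equal $\phi_j$.*

*(ii) Let $\Delta=\mu_\alpha(\sum_jw_j)^{1/2}$. If $|\Delta|\to\infty$, then*
$$
1/|Z_{\rm ME}|-L\xrightarrow{p}0,\qquad \sqrt\theta\,(\hat\beta_{\rm R}-\beta)=r\Delta+O_P(1).
$$
*Hence the power at critical value $z$ tends to zero if $\liminf L>1/z$, and to one if $\limsup L<1/z$.*

Proposition 1 and Theorem 3 are proved in Appendix F. If positive and negative effects balance, so that $r\to0$, then part (i) makes condition (1) unnecessary. Coding all true effects as positive maximizes $r^2$ and leaves every $|g_j|$ unchanged. The all-positive coding, which Ma et al. (2026) recommend for highly polygenic exposures, therefore has the largest $L$ of any coding.

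## 5 Numerical Examples

All values in this section come from the limit formulas, not from simulation. Table 1 evaluates Theorem 1 for $\omega=1$. Its last row is approximately the Bonferroni level used by Ma et al. (2026).

**Table 1.** Worst case for normal pleiotropy and equal overdispersion.

| Nominal level | Usual critical value | Worst-case size | Share of the dominant SNP | Valid critical value (4) |
|---|---|---|---|---|
| 0.05 | 1.960 | 0.0587 | 0.86 | 2.027 |
| 0.01 | 2.576 | 0.0116 | 0.92 | 2.626 |
| 0.0002 | 3.719 | 0.000229 | 0.96 | 3.753 |

Sparse symmetric pleiotropy changes the last row considerably. In $\mathcal D(1,0.15)$, let $A_j=\pm12$ with probability $1/288$ each, and $A_j=0$ otherwise. By (7) below, the limiting size at $z=3.719$ exceeds 0.0049 for large $\tau$. This is more than 24 times the nominal level.

For power, take equal standard errors $\nu$, a fixed $\lambda$, and directional pleiotropy with $\mu_\alpha=\nu$. Let SNP 1 have a positive effect with share $g_1^2=1/4$. Let the other effects equal $2\nu\log p$ and $4\nu\log p$ in equal numbers. Then $r^2\to0.675$, and Theorem 3 gives
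$$
|Z_{\rm ME}|\xrightarrow{p}52/27\approx1.926 .
$$
The power of the 5% test tends to zero, while the standardized bias of the RIVW estimator diverges. If SNP 1 is discarded, then $L\to0$ and the power tends to one.

In this example and in $\mathcal D(k,\delta)$, we may take the stated coding to be the major-allele-referenced one. The two statistics combined by Ma et al. (2026) then coincide with probability tending to one. These examples therefore apply to all three of their tests.

## 6 Discussion

Under diverging average strength, normal pleiotropy and equal overdispersion, condition (1) can be replaced by the small correction (4), and no smaller correction suffices. Our examples show that none of these three conditions can simply be removed. The effect on power can be more serious than the effect on size: when $L$ exceeds $1/z$, a nonsignificant result is compatible with strong directional pleiotropy. Since $L$ involves only the exposure effects and the standard errors, it can be examined before the outcome associations are used.

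The results have limitations. For $\omega>1$, the two bounds in Theorem 1 do not match. At bounded average strength, we have a counterexample but no sharp bound. All statements are asymptotic, and they do not cover all-positive coding with misestimated signs. The lower bounds concern the MEI statistic, and they do not rule out other tests that treat dominant SNPs differently.

## Appendix A. Expansion of the MEI statistic

Put $X_j=\hat\gamma_{j,\rm RB}/\sigma_{Y_j}$, $Y_j=\hat\Gamma_j/\sigma_{Y_j}$ and $W_j=\hat\sigma_j^2/\sigma_{Y_j}^2$. Define
$$
U_j=X_j-\sqrt\theta g_j,\qquad Q_j=U_j^2-W_j,\qquad e_j=Y_j-\beta\sqrt\theta g_j,
$$
$$
\xi_j=e_j-\beta U_j,\qquad \zeta_j=U_je_j-\beta Q_j .
$$
Given selection, $\hat\gamma_{j,\rm ini}-\gamma_j$ is still $N\{0,\sigma_{X_j}^2(1+\eta^{-2})\}$. Up to scaling, $U_j$ and $Q_j$ are conditional expectations of this variable and of its centered square. They therefore have mean zero and, by Jensen's inequality, uniformly bounded moments of each order.

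The variable $e_j$ is independent of $(U_j,Q_j)$. It has mean $\Delta d_j$, variance at least one and a bounded third absolute moment. Thus $E\xi_j=\Delta d_j$ and $E\zeta_j=0$, and both variables have bounded third absolute moments. Different SNPs are independent. Note also that $d_j\asymp p^{-1/2}$, $\Delta=O(\sqrt p)$ and $\theta\asymp p\kappa_\lambda$.

Let $a_j=d_j-rg_j$, so that $\sum_ja_j^2=1-r^2$ and $\sum_ja_jg_j=0$. Set
$$
t_j=a_j\xi_j-r\zeta_j/\sqrt\theta,\qquad D=\sum_j(g_j\xi_j+\zeta_j/\sqrt\theta).
$$

**Lemma 1.** *Under Assumptions 1–3, with $\varrho=(1+|\Delta|)/\sqrt p$,*
$$
Z_{\rm ME}=\frac{\sum_jt_j+O_P(\varrho)}{\{\sum_j(t_j+rg_j^2D)^2\}^{1/2}+O_P(\varrho)},\qquad \sqrt\theta(\hat\beta_{\rm R}-\beta)=D+O_P(\varrho).
$$

*Proof.* We have $X_j^2-W_j=\theta g_j^2+(2\sqrt\theta g_jU_j+Q_j)$. Both the sum and the Euclidean norm of the terms in parentheses are $O_P(\sqrt\theta)$. Hence $\hat\theta/\theta=1+O_P(p^{-1/2})$ and
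$$\hat r:=\sqrt\theta\sum_jd_jX_j/\hat\theta=r+O_P(p^{-1/2}).$$
The identity $X_jY_j-\beta(X_j^2-W_j)=\sqrt\theta g_j\xi_j+\zeta_j$ gives $\hat\beta_{\rm R}-\beta=\sqrt\theta D/\hat\theta$. Since $D=O_P(1+|\Delta|)$, the second claim follows.

Divide the numerator and denominator of $Z_{\rm ME}$ by $\hat\theta(\sum_jw_j)^{1/2}$, which is positive with probability tending to one. The numerator becomes
$$
\sum_jd_j\xi_j-\hat rD+\hat\theta^{-1}\sum_jd_jW_jY_j .
$$
The last term is $O_P(p^{-1/2})$, because $E\sum_jd_j|W_jY_j|\le C(\sqrt p+\sqrt\theta)$. Also $\sum_jd_j\xi_j-rD=\sum_jt_j$.

The entry $w_j\hat u_j$ becomes
$$
\{d_j\xi_j-\hat r(g_j\xi_j+\zeta_j/\sqrt\theta)\}-(\hat\beta_{\rm R}-\beta)d_jX_j+\hat rD(X_j^2-W_j)/\hat\theta .
$$
As vectors in $j$, these three terms are within Euclidean distance $O_P(\varrho)$ of $t_j$, $0$ and $rg_j^2D$, respectively. ∎

We also use a standard fact. If independent centered variables $V_j$ satisfy $\sum_jE|V_j|^3\to0$ and their total variance converges, then their sum is asymptotically normal and $\sum_j(V_j^2-EV_j^2)\xrightarrow{p}0$. The first claim is Lyapunov's theorem. The second follows from the inequality $E|\sum_jV_j'|^{3/2}\le2\sum_jE|V_j'|^{3/2}$ for independent centered $V_j'$ (von Bahr and Esseen, 1965).

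## Appendix B. Limit laws with dominant instruments

Let $0\le\delta<1$ and $\pi_1\ge\pi_2\ge\dots\ge0$, with $\pi_0=1-\sum_{j\ge1}\pi_j\ge0$. Let $\xi_*,\xi_0,\xi_1,\dots$ be independent with mean zero and variance one, where $\xi_*$ and $\xi_0$ are normal. Define
$$
\bar\xi=\sum_{j\ge0}\sqrt{\pi_j}\,\xi_j,\qquad N=\sqrt\delta\,\bar\xi+\sqrt{1-\delta}\,\xi_*,\qquad R=\bar\xi-\sqrt\delta N,
$$
$$
Z(\delta,\pi)=\frac{N}{(1-\delta+\delta\Omega^2)^{1/2}},\qquad \Omega^2=\pi_0+\sum_{j\ge1}(\sqrt{\pi_j}\,\xi_j-\pi_jR)^2. \tag{5}
$$

**Lemma 2.** *Under Assumptions 1–4 and $H_0$, every subsequence has a further subsequence along which $Z_{\rm ME}$ converges in distribution to*
$$
Z_\infty=\frac{N_\infty}{\{\operatorname{Var}B_1+r^2\sum_jg_j^2(\xi_j-g_jD_\infty)^2\}^{1/2}}, \tag{6}
$$
*where $N_\infty=B_1-r\sum_jg_j\xi_j$ and $D_\infty=B_2+\sum_jg_j\xi_j$. Here $r$, $g_j$ and $\xi_j$ denote limits, after ordering the SNPs by decreasing $|g_j|$ and rescaling the $\xi_j$ by a common factor. The pair $(B_1,B_2)$ is centered normal and independent of the independent variables $\xi_j$. The $\xi_j$ can be taken normal if the $\alpha_j$ are normal, and symmetric if the $\alpha_j$ are symmetric.*

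*If the $\phi_j$ are equal, then $|Z_\infty|$ has the law of some $|Z(\delta,\pi)|$, with $\delta\pi_1>0$ exactly when $rg_1\ne0$.*

*Proof.* Since $p/\theta\to0$, the $\zeta_j$ terms in Lemma 1 are negligible.

Choose $M_p\to\infty$ with $M_p^2=o(\kappa_\lambda)$, and call SNP $j$ *strong* if $|\gamma_j|/\sigma_{X_j}\ge\lambda+M_p$. The remaining SNPs have total share
$$\sum g_j^2\le Cp(\lambda+M_p)^2/\theta\to0.$$
Uniformly over strong SNPs, the selection probability tends to one and $E(Z_j\mid\hat\gamma_j,\,j\in\mathcal S_\lambda)\to0$ in probability. So $(\hat\gamma_{j,\rm RB}-\gamma_j)/\sigma_{X_j}$ tends to $N(0,1)$, and the moment bounds give $\operatorname{Var}\xi_j-\phi_j\to0$. We divide every $\xi_j$ by $(\min_j\phi_j)^{1/2}$, which leaves the leading ratio in Lemma 1 unchanged, and write $v_j=\operatorname{Var}\xi_j$.

Pass to a subsequence along which $r$, each $g_j$ and the law of each $\xi_j$ converge. Variances converge as well, because third moments are bounded. A SNP whose limiting $g_j$ is nonzero is strong, which gives the claims on normality and symmetry. The other $\xi_j$ do not appear in (6).

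Choose $k_p\to\infty$ so slowly that $k_p=o(p)$ and $(g_j)_{j\le k_p}$ converges in $\ell^2$. Then $(a_j)_{j\le k_p}$ converges in $\ell^2$ to $-r$ times that limit. The terms with $j\le k_p$ therefore give the three series in (6).

For $j>k_p$, both $\max|g_j|$ and $\max|a_j|$ tend to zero. Along a further subsequence, the fact in Appendix A gives
$$
\Big(\sum_{j>k_p}a_j\xi_j,\ \sum_{j>k_p}g_j\xi_j\Big)\xrightarrow{d}(B_1,B_2),\qquad \sum_{j>k_p}(a_j\xi_j+rg_j^2D)^2\xrightarrow{p}\operatorname{Var}B_1 .
$$
The Cauchy–Schwarz inequality over $j>k_p$ gives $r^2\le1-\sum_jg_j^2$ in the limit. Hence $\lim\sum_{j>k_p}a_j^2\ge(1-r^2)^2$, and $\operatorname{Var}B_1>0$. This proves (6).

For the last claim, we use only that $v_j\to1$ uniformly over strong SNPs. This gives
$$\sum_jg_j^2v_j\to1,\qquad \sum_ja_jg_jv_j=\sum_ja_jg_j(v_j-1)\to0.$$
So $D_\infty$ has variance one and is uncorrelated with $N_\infty$. By changing the signs of the $\xi_j$ and of $N_\infty$, we may assume that $g_j\ge0$ and $r\le0$. With $V=\operatorname{Var}N_\infty$, set
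$$
\delta=\frac{r^2}{r^2+V},\qquad \pi_j=\frac{g_j^2}{1-\delta},\qquad N=\frac{N_\infty}{\sqrt V},
$$
$$
\bar\xi=\sqrt\delta N+\sqrt{1-\delta}\,D_\infty,\qquad \xi_*=\sqrt{1-\delta}\,N-\sqrt\delta D_\infty .
$$
The variables $\bar\xi$ and $\xi_*$ are uncorrelated with variance one. The coefficient of $\xi_j$ is $\sqrt{\pi_j}$ in $\bar\xi$ and zero in $\xi_*$. Hence $\xi_*$ is standard normal, and $\bar\xi-\sum_{j\ge1}\sqrt{\pi_j}\xi_j$ is an independent normal variable with variance $\pi_0\ge0$. Finally,
$$g_jD_\infty=\sqrt{\pi_j}R,\qquad r^2g_j^2/V=\delta\pi_j,\qquad \operatorname{Var}B_1/V=1-\delta+\delta\pi_0 .$$
Substituting these into (6) gives (5). ∎

In $\mathcal D(k,\delta)$, every SNP is strong, $r^2\to\delta$ and $V=1-\delta$. The limit is thus (5) with the same $\delta$ and with $\pi_1=\dots=\pi_k=1/k$. For $k=1$, we have $(B_1,B_2)=((1-\delta)B,\sqrt\delta B)$ with $B$ standard normal. Then (6) becomes
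$$
Z_\infty=\frac N{(1-\delta+\delta^2N^2)^{1/2}},\qquad N=\sqrt{1-\delta}\,B-\sqrt\delta\,\xi_1 . \tag{7}
$$
This formula holds whatever the law and variance of $\xi_1$, and it proves (2).

## Appendix C. A Gaussian extremal inequality

Let $\chi_0^2,\chi_1^2,\dots$ be independent chi-square variables with one degree of freedom, and let $\bar F(w)=P(\chi_0^2>w)=2\bar\Phi(\sqrt w)$. Treating a self-normalized tail as a quadratic form with one positive eigenvalue follows Bakirov and Székely (2006). The following comparison lets us handle the estimated slope.

**Lemma 3.** *Let $w>0$ and $\ell_1,\dots,\ell_n\ge0$, and put $G=w+\sum_i\log(1+\ell_i)$. If $1\le m\le w+\sum_i\ell_i/(1+\ell_i)$, then*
$$
P\Big(\chi_0^2>w+\sum_i\ell_i\chi_i^2\Big)\le\bar F\{m+(1-1/m)(G-m)\}.
$$

*Proof.* Define
$$
\psi(u)=\Big(1-\frac1m\Big)\log(1+u)+\frac u{m(1+u)},\qquad\text{so that}\qquad\psi'(u)=\frac1{1+u}-\frac u{m(1+u)^2}.
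$$
For $0\le u\le\max_i\ell_i$, let $\ell_i(u)=\min(\ell_i,u)$ and $w(u)=w+\sum_i[\psi(\ell_i)-\psi\{\ell_i(u)\}]$. The function $\psi(u)-u/(1+u)$ is nondecreasing, so
$$
w(u)+\sum_i\frac{\ell_i(u)}{1+\ell_i(u)}\ge m. \tag{8}
$$
Let $P(u)$ be the probability in the lemma with these parameters. We use the formula of Craig (1991) in the form
$$\bar F(w)=\frac1\pi\int_1^\infty \frac{e^{-wt/2}}{t\sqrt{t-1}}\,dt,$$
which can be checked by differentiation. It gives
$$
P(u)=\frac1\pi\int_1^\infty\frac{e^{-J(t)/2}}{t\sqrt{t-1}}\,dt,\qquad J(t)=w(u)t+\sum_i\log\{1+\ell_i(u)t\}.
$$
Write $\langle\cdot\rangle$ for expectation under the density proportional to $e^{-J(t)/2}(t-1)^{-1/2}$ on $(1,\infty)$. Except at the points $u=\ell_i$, the derivative $P'(u)$ is a nonnegative multiple of $\psi'(u)-\langle(1+ut)^{-1}\rangle$.

Integration by parts gives $\langle(t-1)J'(t)\rangle=1$. For $t\ge1$, the ratio $(1+\ell)/(1+\ell t)$ is nonincreasing in $\ell$. With (8), this gives $J'(t)\ge m(1+u)/(1+ut)$. Therefore
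$$
\Big\langle\frac1{1+ut}\Big\rangle=\frac1{1+u}\Big(1-u\Big\langle\frac{t-1}{1+ut}\Big\rangle\Big)\ge\frac1{1+u}\Big(1-\frac u{m(1+u)}\Big)=\psi'(u).
$$
So $P(u)$ is nonincreasing, and the required probability is at most $P(0)=\bar F\{w+\sum_i\psi(\ell_i)\}$. The argument of $\bar F$ here is at least $(1-1/m)G+1=m+(1-1/m)(G-m)$. ∎

**Lemma 4.** *If all $\xi_j$ in (5) are normal and $z^2\ge15/4$, then*
$$P\{|Z(\delta,\pi)|>z\}\le\bar F(c^2).$$
*If also $z^2\delta\pi_1\ge1$, this probability is at most $\bar F[z^2\{1+\delta(1-\delta)\pi_1^2/4\}-1]$.*

*Proof.* The case $\delta=0$ is immediate, so let $\delta>0$. Keep the first $n$ weights and split the remaining mass into $n$ equal weights. As $n\to\infty$, the resulting variables (5) converge in distribution to $Z(\delta,\pi)$. Since $\{|Z|>z\}$ is open, it suffices to treat finitely many positive weights $\pi_1,\dots,\pi_k$ with sum one, not necessarily ordered.

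**Step 1: reduction to a quadratic form.** Let $b=(\sqrt{\pi_j})_j$ and $\Pi=\operatorname{diag}(\pi_j)$. The vector $\xi-b\bar\xi$ is independent of $N$. Thus $(N,\xi-b\bar\xi)$ has the law of $(b^\top X,X-bb^\top X)$, where $X\sim N(0,I_k)$. The event $|Z|>z$ becomes $X^\top MX>z^2(1-\delta)$, where
$$
M=bb^\top-z^2\delta\,T\Pi T,\qquad T=I-(1-\sqrt\delta)bb^\top .
$$
Let $\Pi_\perp$ be the compression of $\Pi$ to $b^\perp$, with eigenvalues $\mu_1,\dots,\mu_{k-1}>0$. The compression of $-M$ to $b^\perp$ is $z^2\delta\Pi_\perp$. By Cauchy interlacing, $M$ has $k-1$ negative eigenvalues whose absolute values are at least the numbers $z^2\delta\mu_i$.

If the remaining eigenvalue is not positive, the probability is zero. Otherwise, call it $1/s$ and put $u=sz^2\delta$. Then
$$
P(|Z|>z)\le P\Big(\chi_0^2>w+\sum_i\ell_i\chi_i^2\Big),\qquad w=sz^2(1-\delta),\quad\ell_i=u\mu_i .
$$

**Step 2: the inputs to Lemma 3.** Define
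$$
y_j=u\pi_j,\qquad x_j=\frac{y_j}{1+y_j},\qquad x=\sum_j\pi_jx_j,\qquad y=\frac x{1-x}.
$$
Then $y-x=xy$, $y\le u$ and $b^\top(I+u\Pi)^{-1}b=1/(1+y)$.

In an orthonormal basis that starts with $b$, the matrices $I+u\Pi$ and $I-sM$ have the same lower right block $I+u\Pi_\perp$. The Schur complement of this block is $1+y$ in the first matrix, and hence $1-s+\delta y$ in the second. Since $I-sM$ is singular,
$$
s=1+\delta y,\qquad u=z^2\delta(1+\delta y).
$$
The first Schur complement also gives
$$\prod_i(1+u\mu_i)=\prod_j(1+u\pi_j)\cdot\sum_j\frac{\pi_j}{1+u\pi_j},$$
which is an identity in $u$. Taking its logarithmic derivative yields
$$
\sum_i\frac{\ell_i}{1+\ell_i}=\sum_jx_j-\frac{\sum_j\pi_jx_j(1-x_j)}{1-x}\ge\sum_jx_j-x,
$$
where we used $\sum_j\pi_jx_j^2\ge x^2$. Moreover, $\sum_jx_j=u(1-x)$, so $w+\sum_jx_j=z^2(1+\delta y)(1-\delta x)$. We may therefore apply Lemma 3 with
$$
m=z^2(1+\delta y)(1-\delta x)-x=z^2+z^2\delta(1-\delta)xy-x\ge11/4 . \tag{9}
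$$
For this choice,
$$G-m=\sum_jf(y_j)-f(y),\qquad f(v)=\log(1+v)-\frac v{1+v}.$$

**Step 3: a lower bound for $G-m$.** Let $h(v)=v^2/(1+v)$ and $H=f\circ h^{-1}$. Then $H(0)=0$ and $H'(v)=1/\{2+h^{-1}(v)\}$. So $H$ is concave and hence subadditive. Also $H'(v)\ge1/(3+v)$, because $h^{-1}(v)\le v+1$. Since $\sum_jh(y_j)=ux$ and $h(y)=xy\le ux$,
$$
G-m\ge H(ux)-H(xy)\ge\log\frac{3+ux}{3+xy}\ge0 .
$$
As $1-1/m\ge7/11$, Lemma 3 gives $P(|Z|>z)\le\bar F\{\Psi(\delta)\}$, where
$$
\Psi(v)=z^2-x+z^2v(1-v)xy+\frac7{11}\log\frac{3+z^2vx(1+vy)}{3+xy}.
$$

**Step 4: minimization.** Hold $x$ and $y$ fixed. On $[0,1]$,
$$\Psi''(v)\le-2z^2xy+\frac7{11}\cdot\frac{2z^2xy}3<0.$$
Let $\delta_1>0$ solve $z^2\delta_1(1+\delta_1y)=y$. Then $\delta_1\le\delta$, because $y\le u$. By concavity, $\Psi(\delta)\ge\min\{\Psi(\delta_1),\Psi(1)\}$.

At $\delta_1$ the logarithm vanishes, and $y(1-z^2\delta_1^2)=z^2\delta_1$. By (3),
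$$
\Psi(\delta_1)=z^2(1+\delta_1y)(1-\delta_1x)-x=\frac y{\delta_1}-y=\frac{z^2(1-\delta_1)}{1-z^2\delta_1^2}\ge c^2 .
$$
At $v=1$, the logarithm equals
$$
\log\frac{3+(z^2-3)x}{3-3x+x^2}\ge\log\frac{3+3x/4}{3-3x+x^2}\ge\frac65x .
$$
The last inequality holds because the middle expression vanishes at $x=0$, and its derivative on $[0,1]$ is
$$\frac1{4+x}+\frac{3-2x}{3-3x+x^2}\ge\frac15+1 .$$
Hence $\Psi(1)\ge z^2-13/55>z^2-1/4$. This exceeds $c^2$, since $z^2-c^2=z^2/(4c^2)>1/4$. The first claim follows.

For the second claim, $u\ge z^2\delta$ gives $x_1\ge1/2$, so $y\ge x\ge\pi_1/2$. Now use (9) and $P(|Z|>z)\le\bar F(m)$. ∎

## Appendix D. Proof of Theorem 1

**Part (i).** We first show that every limit (6) satisfies
$$
P(|Z_\infty|>z)\le\bar F\{c(z)^2/\omega\}\qquad\text{for }z^2\ge15/4. \tag{10}
$$
For $\omega=1$, this follows from Lemmas 2 and 4.

For general $\omega$, consider also the array in which $\xi_j$ is replaced by $\xi_j/\sqrt{v_j}$ for every strong SNP. Along a further subsequence, this reference array has a limit of the form (5), by the last part of the proof of Lemma 2.

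In both limits, replace the terms with $j>k$ in the denominator of (6) by the constants $r^2g_j^2\operatorname{Var}\xi_j$. The modified ratios converge in probability to the original ones as $k\to\infty$. The modified reference ratio is still of the form (5), with the weights beyond $k$ moved into $\pi_0$. It therefore suffices to bound the modified ratio for each $k$. Its rejection event is
$$
N_\infty^2-z^2r^2\sum_{j\le k}g_j^2(\xi_j-g_jD_\infty)^2>z^2b_k ,
$$
where the constant $b_k$ is at least its reference value $b_k^0>0$.

Let $\Sigma$ and $\Sigma_0$ be the actual and reference covariance matrices of the normal variables in this quadratic form, omitting any $\xi_j$ with $g_j=0$. For strong SNPs, $1-o(1)\le v_j\le\omega+o(1)$. Hence $\Sigma_0\preceq\Sigma\preceq\omega\Sigma_0$.

Ostrowski's theorem (Horn and Johnson, 2013, Theorem 4.5.9) states that, for symmetric $M$ and nonsingular $S$, each ordered eigenvalue of $S^\top MS$ equals that of $M$ times a number between the extreme eigenvalues of $SS^\top$. We apply it on the common range of $\Sigma$ and $\Sigma_0$. Passing from $\Sigma_0$ to $\Sigma$ then multiplies each eigenvalue of the quadratic form by a factor in $[1,\omega]$.

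The form has at most one positive eigenvalue. If it has none, the probability is zero. Otherwise, the reference probability equals $E\bar F(W)$ for a positive random variable $W$, and the actual probability is at most $E\bar F(W/\omega)$.

The function $\Theta(v)=\bar F\{\bar F^{-1}(v)/\omega\}$ is increasing and concave, since its derivative is $\omega^{-1/2}\exp\{(1-1/\omega)\bar F^{-1}(v)/2\}$. By Jensen's inequality and Lemma 4,
$$
E\bar F(W/\omega)\le\Theta\{E\bar F(W)\}\le\Theta\{\bar F(c^2)\}=\bar F(c^2/\omega).
$$
This proves (10).

Now take $z\ge1.95$, so that $z^2>15/4$. Applying (10) at $z'\uparrow z$ gives the same bound for $P(|Z_\infty|\ge z)$. Lemma 2 and the portmanteau theorem complete the proof.

**Part (ii).** Use $\mathcal D(1,\delta)$ with $\delta=1/(2c^2)$, $\tau=0$ and $\beta=1$, but change $\sigma_{X_1}^2$ to $(2\omega-1)\nu^2$. Then $\phi_1=2\omega$, and $\phi_j=2$ for $j>1$. In (7), $N$ is normal with variance $1+(\omega-1)\delta$. By (3), the rejection event is $N^2>c^2$. ∎

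## Appendix E. Proof of Theorem 2

**Upper bound in (i).** By Lemma 2, it suffices to bound $P\{|Z(\delta,\pi)|>z\}$ uniformly over $\delta$, $\pi$ and symmetric $\xi_j$. Replacing $z$ by $z-1$ then handles the boundary event. All orders below are uniform and refer to $z\to\infty$.

Let $K=(8\log z)^{1/2}$ and $S^2=\pi_0+\sum_{j\ge1}\pi_j\xi_j^2$. Given the $|\xi_j|$ for $j\ge1$, the variable $\bar\xi$ is sub-Gaussian with variance proxy $S^2$. So the event $\{|\xi_*|\le K,\ |\bar\xi|\le KS\}$ fails with probability at most $4z^{-4}$. We work on its intersection with the rejection event
$$
N^2>z^2(1-\delta+\delta\Omega^2). \tag{11}
$$
There $\sqrt{1-\delta}\,|\xi_*|\le K|N|/z$, so $N=\sqrt\delta\,\bar\xi\{1+O(K/z)\}$. For large $z$, it follows that
$$
\delta\bar\xi^2\ge z^2(1-\delta)/2,\qquad \Omega\le2|\bar\xi|/z,\qquad R=\bar\xi\{1-\delta+O(\delta K/z)\}. \tag{12}
$$
The triangle inequality gives $S\le\Omega+\sqrt{\pi_1}|R|$. With $S\ge|\bar\xi|/K$ and (12), this forces $\sqrt{\pi_1}(1-\delta)\ge1/(2K)$. In particular,
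$$1-\delta\ge\frac1{2K},\qquad \pi_1(1-\delta)\ge\frac1{4K^2},\qquad \bar\xi^2\ge\frac{z^2}{4K\delta}.$$
Since $|\sqrt{\pi_1}\xi_1-\pi_1R|\le\Omega$, we also get $|\xi_1|\ge|\bar\xi|/(8K^2)$. Thus the event
$$
\mathcal A=\{\xi_1^2\ge z^2/(256K^5\delta)\}
$$
occurs. By Chebyshev's inequality, $P(\mathcal A)\le256K^5\delta z^{-2}$.

Put $\varepsilon=1-\pi_1(1-\delta)$ and $\rho=\bar\xi-\sqrt{\pi_1}\xi_1$. Then $\delta\le\varepsilon$, and $\rho$ is independent of $\xi_1$ with variance $1-\pi_1\le\varepsilon$. By (12),
$$
\big|\varepsilon\bar\xi\{1+O(K/z)\}-\rho\big|=|\sqrt{\pi_1}\xi_1-\pi_1R|\le\Omega . \tag{13}
$$

Suppose first that $\varepsilon>4/z$. Then (12) and (13) give $|\rho|\ge\varepsilon|\bar\xi|/3$, so $\rho^2\ge\varepsilon^2z^2/(36K\delta)$. This event is independent of $\mathcal A$ and has probability at most $36Kz^{-2}$. The rejection probability is therefore $O(K^6z^{-4})$.

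Suppose next that $\varepsilon\le4/z$. Then $P(\mathcal A,\,|\rho|>1)=O(K^5z^{-4})$. If $|\rho|\le1$, then $\rho/\bar\xi=O(z^{-3/2})$ by (12), and (13) gives $z^2\Omega^2\ge\bar\xi^2\{z^2\delta^2-o(1)\}$. Substituting into (11),
$$
\delta\bar\xi^2\{1-z^2\delta^2+o(1)\}>z^2(1-\delta),
$$
with a deterministic $o(1)$. Since $E\bar\xi^2=1$ and $z\delta\le4$, this has probability at most
$$
\Big\{\max_{v\ge0}v(1-v^2)+o(1)\Big\}z^{-3}=\Big\{\frac2{3\sqrt3}+o(1)\Big\}z^{-3}.
$$

**Lower bound in (i).** Use $\mathcal D(1,\delta)$ with $\delta=1/(\sqrt3z)$. Choose $M$ so that $\sqrt\delta M=\sqrt{3/2}\,z+\sqrt z$. Let $A_j=\pm M$ with probability $1/(2M^2)$ each, and $A_j=0$ otherwise. As $\tau\to\infty$, the variable $\xi_1$ in (7) tends in distribution to $A_1$.

Rejection occurs whenever $N^2>3z^2/2$. So the supremum of the limiting sizes is at least
$$M^{-2}\Phi(\sqrt z)=\Big\{\frac2{3\sqrt3}+o(1)\Big\}z^{-3}.$$

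**Part (ii).** Use $\mathcal D(k,\delta)$ with $k>z^2$. Let $A_j=-\epsilon$ with probability $(1+\epsilon^2)^{-1}$, and $A_j=1/\epsilon$ otherwise. As $\tau\to\infty$ and $\delta\uparrow1$, we have $R\to0$ in (5). The limit $|Z(\delta,\pi)|$ then tends in distribution to
$$\Big|\sum_{j\le k}A_j\Big|\Big/\Big(\sum_{j\le k}A_j^2\Big)^{1/2}.$$
This equals $\sqrt k>z$ with probability at least $(1+\epsilon^2)^{-k}$. Let $\epsilon\to0$. ∎

## Appendix F. Proofs of Proposition 1 and Theorem 3

**Proof of Proposition 1.** Take $\beta=0$, no pleiotropy, and all standard errors equal to $\nu$. As a function of $\gamma_j/\nu$, the variance of $U_j$ is continuous, bounded, and positive at zero. There is thus a $\gamma>0$, with $\gamma/\nu$ constant, at which $\operatorname{Var}U_j=2\gamma^2/\nu^2$. Let $\gamma_j=\gamma$ for $j>1$, and $\gamma_1=\sqrt{p-1}\,\gamma$. Then $g_1^2=1/2$, $r^2\to1/2$, and $\kappa_\lambda$ is bounded.

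Here $\xi_j=e_j$ and $\zeta_j=U_je_j$ are uncorrelated. Therefore
$$\Big(\xi_1,\ p^{-1/2}\sum_{j>1}\xi_j,\ \theta^{-1/2}\sum_j\zeta_j\Big)\xrightarrow{d}(\xi_1,B,B'),$$
a standard normal vector. In Lemma 1, we obtain
$$
\sum_jt_j\to N=\frac{B-\xi_1}2-\frac{B'}{\sqrt2},\qquad t_1+rg_1^2D\to\frac{N'}2,\qquad N'=\frac{B-\xi_1}2+\frac{B'}{\sqrt2},
$$
and $\sum_{j>1}(t_j+rg_j^2D)^2\to1/4+1/2$. The variables $N$ and $N'$ are independent and standard normal, which gives the stated limit.

Its rejection probability is at least $P(|N'|\le1/z)\,\bar F\{(3z^2+1)/4\}$. Since $c^2=z^2+O(1)$, the ratio to $\bar F(c^2)$ diverges. ∎

**Proof of Theorem 3.** We have
$$(r\max_j|g_j|)^2\le(1-r^2)L\le|r|\max_j|g_j|.$$
So, under Assumption 3, $L\to0$ if and only if $r\max_j|g_j|\to0$.

(i) Suppose that $L\to0$. Then $\max_j|a_j|\to0$, and so $\sum_jE|t_j|^3\to0$. The vector $(rg_j^2D)_j$ has norm $o_P(1)$. Conditioning on the exposure data gives
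$$\operatorname{Var}t_j\ge E(a_j-rU_j/\sqrt\theta)^2\ge a_j^2.$$
The total variance is thus bounded and bounded away from zero. Lemma 1 and the fact in Appendix A, applied along subsequences, give the normal limit.

Conversely, suppose that $L\not\to0$ under the additional assumptions. By Lemma 2, some subsequence has a limit (5) with $\delta\pi_1>0$. By the second claim of Lemma 4, its tail is $o\{\bar F(z^2)\}$ as $z\to\infty$. That limit is not standard normal.

(ii) We have $\sum_jt_j=\Delta(1-r^2)+O_P(1)$, $D=r\Delta+O_P(1)$ and $\sum_jt_j^2=O_P(1)$. Also $\varrho=O(1)$. Lemma 1 gives the expansion of $\hat\beta_{\rm R}$, together with
$$
\frac1{|Z_{\rm ME}|}=\frac{|\Delta|\,r^2(\sum_jg_j^4)^{1/2}+O_P(1)}{|\Delta|(1-r^2)+O_P(1)}=L+o_P(1).\qquad∎
$$
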